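# The price of the sigma term in nondegenerate semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** A nonconvex semi-infinite program can satisfy the second order sufficient conditions and still have no augmented Lagrange multiplier, because finitely many constraints cannot reproduce the sigma term. We determine, up to a polynomial factor, how many constraints are needed asymptotically to reproduce it approximately. We consider smooth problems on compact sets with a unique solution that is nondegenerate in the sense of the reduction approach. A convex determinant problem, formed from the Hessian of the Lagrangian and the sigma term, defines a number $\Delta\ge1$. We prove that the gap left by $m$ constraints, or by a multiplier supported on $m$ points, cannot decrease at a better linear rate than $(\Delta-1)/(\Delta+1)$. Conversely, this rate is reached with $O(pk^2\log 2k)$ times as many constraints, where $p$ is the number of active indices and $k\ge1$ is the number of negative eigenvalues of the Hessian on the critical subspace. For $p=k=1$ the rate is exact. For $p=1$ an explicit integral gives the number of constraints within a factor $O(k\log 2k)$, and this factor cannot be replaced by $o(k)$.

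**Keywords** Semi-infinite programming · Augmented Lagrangian · Duality gap · Discretization · Sigma term · Determinant maximization

**Mathematics Subject Classification** 90C34 · 90C26 · 52C17

## 1 Introduction

Consider a semi-infinite programming (SIP) problem

$$\operatorname*{Min}_{x\in X} f(x)\ \text{ subject to }\ g(x,\omega)\le0,\quad\omega\in\Omega, \tag{1.1}$$

where $X\subset\mathbb R^n$ is compact, $\Omega$ is a compact metric space, and $f$ and $g$ are continuous. Lower bounds for its optimal value are usually obtained by keeping finitely many constraints [1,7]. For convex problems satisfying the Slater condition, $n$ constraints give the exact value (see [14]).

For nonconvex problems, Rückmann and Shapiro [12] introduced an augmented Lagrangian dual with finitely supported multipliers. They showed that an augmented Lagrange multiplier can exist only if some finite discretization is exact. Their sufficient condition requires the Hessian of the Lagrangian to be positive definite on the critical cone. As they observed, this leaves out the sigma term, the curvature that an infinite family of constraints contributes through its envelope (see [8] and [2, Sect. 5.4.3]). Their Example 1 is a problem that needs this term and has no multiplier. Further existence conditions are given in [3].

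This raises the question of how many constraints, or points in the support of a multiplier, are needed for a gap of at most $\varepsilon$. For a $d$-dimensional index set, the grid estimates of Still [15] give $O(\varepsilon^{-d/2})$ under regularity assumptions. Turan, Jäschke and Kannan [16] study the best discretization of a given size and obtain $O(\varepsilon^{-\min\{n,d\}})$ under Lipschitz assumptions. Both are upper bounds whose exponents depend only on the dimensions.

We answer the question for problems with a unique nondegenerate solution. If the Hessian has a negative direction on the critical subspace, the number is of order $\log(1/\varepsilon)$. Our main concern is its coefficient, which can be exponential in the dimension even for well conditioned quadratic problems. Up to a polynomial factor, the coefficient is determined by a single determinant $\Delta$, which measures how much of the sigma term is needed to convexify the Lagrangian. For one active index, with Hessian $H$ and sigma term $S$,

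$$\Delta=\prod_i(1-\theta_i)^{-1/2},$$

where the $\theta_i$ are the positive roots of $\det(H+\theta S)=0$.

The proof rests on an exact integral identity (Lemma 2). In the second order model there is a measure for which all constraints cut off the same mass, and a dual measure for which all points are cut off by the same mass of constraints. We combine it with two known ideas, reverse water-filling from rate distortion theory [4, Chap. 10] and the random covering argument of Rogers [11]. There are analogues in control with limited information. Products of unstable eigenvalues govern the necessary data rate [9], and a ratio of the form $(\Delta-1)/(\Delta+1)$ describes the logarithmic quantizers of Elia and Mitter [6]. Our one-dimensional grid is such a quantizer.

Section 2 sets up the framework and states the main theorem. Section 3 treats the underlying covering problem, and Sect. 4 transfers the results to (1.1). Examples follow in Sect. 5.

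We add a remark on scope. The lower bound applies to every method whose relaxations consist of constraints of (1.1), however they are selected. It does not apply to methods that let an index move with $x$, such as [13]. The main theorem is asymptotic as $\varepsilon\downarrow0$ for a fixed problem, and it gives an exact coefficient only in special cases. Example 3 shows that an exact coefficient in general would have to account for the covering density of Euclidean balls.

## 2 Duality gaps and the sigma term

We call (1.1) problem $(P)$. For finite $\sigma\subset\Omega$, let $(P^\sigma)$ be the problem with the constraints $\omega\in\sigma$ only. Put

$$\gamma_m:=\operatorname{val}(P)-\sup_{|\sigma|\le m}\operatorname{val}(P^\sigma),\qquad N(\varepsilon):=\min\{|\sigma|:\operatorname{val}(P^\sigma)\ge\operatorname{val}(P)-\varepsilon\}.$$

These quantities also describe the dual of [12]. Let $\lambda$ be a multiplier with finite support $\sigma$, and let $\alpha\ge0$ be a convex function vanishing only at $0$. The augmented Lagrangian is

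$$\mathcal L(x,\lambda,\tau):=\inf_{y\in\mathbb R^\sigma}\{f(x)-\langle\lambda,y\rangle+\tau\alpha(y):\ g(x,\omega)+y(\omega)\le0,\ \omega\in\sigma\}.$$

As in [10], we have

$$\sup_{\tau\ge0}\inf_{x\in X}\mathcal L(x,\lambda,\tau)=\operatorname{val}(P^\sigma).$$

Indeed, the infimum equals $\inf_y\{v(y)-\langle\lambda,y\rangle+\tau\alpha(y)\}$, where $v$ is the optimal value function of the perturbed problem $(P^\sigma)$. This function is lower semicontinuous and bounded below, while $\alpha(y)/|y|$ is bounded away from zero outside any neighborhood of $0$. Thus $\gamma_m$ is the infimum of the duality gaps of multipliers supported on at most $m$ points, for the proximal and the sharp Lagrangian alike.

We use the usual conditions of the reduction approach (cf. [7]).

**(A1)** Problem $(P)$ has a unique optimal solution $x_0$. It lies in the interior of $X$ and has finitely many active indices $\omega_1,\dots,\omega_p$, $p\ge1$. The function $f$ is $C^2$ near $x_0$.

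**(A2)** Near $\omega_j$ the set $\Omega$ has coordinates $(u,v)$ ranging over a neighborhood of the origin in $\mathbb R^{d_j}\times\mathbb R_+^{e_j}$, with $\omega_j=(0,0)$. The function $g$ is $C^2$ in $(x,u,v)$ near $(x_0,\omega_j)$. Moreover $\nabla_vg(x_0,\omega_j)<0$ and $A_j:=-\nabla^2_{uu}g(x_0,\omega_j)\succ0$.

**(A3)** The gradients $\nabla_xg(x_0,\omega_j)$ are linearly independent, and the Lagrange multipliers $\lambda_1,\dots,\lambda_p$ are positive.

We allow $d_j=0$ and $e_j=0$, so ordinary inequality constraints are included. The critical cone is the subspace

$$T:=\{h:\nabla_xg(x_0,\omega_j)^\top h=0,\ j=1,\dots,p\}.$$

Let $H$ be the restriction to $T$ of the Hessian of $f+\sum_j\lambda_jg(\cdot,\omega_j)$ at $x_0$, and let $k$ be the number of its negative eigenvalues. Define

$$\tilde B_j:=\sqrt{\lambda_j}\,A_j^{-1/2}\nabla^2_{ux}g(x_0,\omega_j),\qquad B_j:=\tilde B_j|_T,\qquad S:=\sum_jB_j^\top B_j .$$

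The form $S$ is the sigma term. Our last assumption is the second order sufficient condition.

**(A4)** $Q:=H+S\succ0$.

The condition used in [12] is $H\succ0$. To measure how much of $S$ is needed, write

$$\delta(\Theta):=\det(I-\Theta)^{-1/2}$$

for symmetric matrices $0\preceq\Theta\prec I$. The empty matrix has determinant $1$.

**Definition 1** The *determinant* of problem $(P)$ is

$$\Delta:=\min\Big\{\max_j\delta(\Theta_j):\ 0\preceq\Theta_j\prec I_{d_j},\ \ H+\sum_jB_j^\top\Theta_jB_j\succeq0\Big\}. \tag{2.1}$$

Problem (2.1) is feasible by (A4), and its level sets are compact. After taking logarithms it is a convex problem of the determinant maximization type [17]. Clearly $\Delta=1$ if and only if $k=0$.

For $\delta>1$ and $\Theta\ne0$ put

$$\Lambda(\delta):=\log\frac{\delta+1}{\delta-1},\qquad J(\Theta):=\int_0^\infty\left(\frac{\det(I-\Theta)}{\det(I+t\Theta)}\right)^{1/2}\frac{dt}{1+t}. \tag{2.2}$$

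Note that $1/\Lambda(\delta)\sim\delta/2$ as $\delta\to\infty$. Let $\kappa_*$ and $\kappa^*$ be the lower and upper limits of $N(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\downarrow0$.

**Theorem 1** *There is an absolute constant $C$ such that the following holds under conditions* (A1)–(A4).

(a) *If $k=0$, then $\kappa^*=0$. If $k\ge1$, then*

$$\frac1{\Lambda(\Delta)}\le\kappa_*\le\kappa^*\le\frac{C\,p\,k^2\log 2k}{\Lambda(\Delta)}. \tag{2.3}$$

(b) *Let $p=1$ and $k\ge1$. Let $\theta_1,\dots,\theta_k$ be the positive roots of $\det(H+\theta S)=0$, counted with multiplicity, and put $\Theta:=\operatorname{diag}(\theta_1,\dots,\theta_k)$. Then $\Delta=\delta(\Theta)$ and*

$$\frac1{J(\Theta)}\le\kappa_*\le\kappa^*\le\frac{C\,k\log 2k}{J(\Theta)}. \tag{2.4}$$

(c) *If $p=k=1$, then $\kappa_*=\kappa^*=1/\Lambda(\Delta)$.*

The dimensions $n$ and $d_j$ do not appear in the factors separating the bounds. For $k\ge1$, (2.3) shows that $\gamma_m>0$ for all $m$, so no augmented Lagrange multiplier exists. Since $N(2\gamma_m)\le m$ and $\gamma_{N(\varepsilon)}\le\varepsilon$, it also gives

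$$\frac{\Delta-1}{\Delta+1}\le\liminf_{m\to\infty}\gamma_m^{1/m}\le\limsup_{m\to\infty}\gamma_m^{1/m}\le\left(\frac{\Delta-1}{\Delta+1}\right)^{1/(Cpk^2\log2k)}.$$

We begin the proof with the linear algebra of (2.1).

**Lemma 1** (a) *Problem* (2.1) *has a solution with $\operatorname{rank}\Theta_j\le k$ for all $j$.*

(b) *Let $p=1$. Then $\det(H+\theta S)$ has $k$ positive roots $\theta_i$, all less than $1$, and* (2.1) *has a solution $\Theta_1$ whose nonzero eigenvalues are the $\theta_i$. Moreover, $B_1$ maps a subspace $T_-\subset T$ bijectively onto the range of $\Theta_1$, and*

$$h^\top Qh=(B_1h)^\top(I-\Theta_1)B_1h,\qquad h\in T_-.$$

*Proof* (a) Take any solution, and let $Vh:=(\Theta_j^{1/2}B_jh)_j$. The forms $V^\top V$ and $H+V^\top V$ are positive semidefinite, so both are diagonal in some basis $(h_i)$ of $T$. The vectors $Vh_i$ are then orthogonal, and $H$ is diagonal with $k$ negative entries, say the first $k$. If $\Pi$ is the orthogonal projection onto the span of $Vh_1,\dots,Vh_k$, then $H+V^\top\Pi V\succeq0$.

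Let $\Pi_j$ project onto the span of the $j$th components of these $k$ vectors. Then $\Pi\preceq\bigoplus_j\Pi_j$. Hence the matrices $\Theta_j^{1/2}\Pi_j\Theta_j^{1/2}\preceq\Theta_j$ also solve (2.1), and their ranks are at most $k$.

(b) Choose a basis $(h_i)$ in which $Q$ and $S$ are diagonal, with $h_i^\top Hh_i<0$ exactly for $i\le k$. Normalize it so that the vectors $w_i:=B_1h_i$, $i\le k$, are orthonormal. The positive roots are then $\theta_i=-h_i^\top Hh_i\in(0,1)$.

The matrix $\Theta_1:=\sum_{i\le k}\theta_iw_iw_i^\top$ is feasible in (2.1), and the stated identity holds on $T_-:=\operatorname{span}(h_1,\dots,h_k)$. If $\Theta'$ is any feasible matrix, its compression to $B_1T_-$ dominates $\Theta_1$. Since $I-\Theta'\preceq I$, the determinant of $I-\Theta'$ is at most that of its compression, and hence at most $\prod_i(1-\theta_i)$. So $\Theta_1$ is optimal. □

## 3 A covering problem

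We shall see in Sect. 4 that, to second order, a good discretization is a family of finite sets $\Gamma_j\subset\mathbb R^{d_j}$ such that

$$\sum_j\operatorname{dist}(B_jh,\Gamma_j)^2\le h^\top Qh\qquad\text{for all }h\in T\text{ with }r_0\le|h|\le r_1. \tag{3.1}$$

In this section we estimate how large such sets must be.

### 3.1 An integral identity

Let $0\preceq\Theta\prec I$ be a nonzero $d\times d$ matrix, and put $M:=I-\Theta$ and $\delta:=\delta(\Theta)$. Let $\mathbb B$ be the unit ball of $\mathbb R^d$ and $|\mathbb B|$ its volume.

**Lemma 2** *Let $c\in\mathbb R^d$ and $\varepsilon\ge0$, not both zero, and put $\rho(y):=(y^\top My+\varepsilon)^{1/2}$. Then*

$$\int_{|y-c|\le\rho(y)}\frac{dy}{\rho(y)^d}=\int_{\mathbb B}\frac{du}{1-u^\top Mu}=\frac{d\,|\mathbb B|\,\delta}{2}\,J(\Theta). \tag{3.2}$$

*In particular, the first integral depends on neither $c$ nor $\varepsilon$.*

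*Proof* We start with the second equality. Let $(Z,Z')$ be a standard Gaussian vector in $\mathbb R^d\times\mathbb R^2$, and let $R$ be its norm. Then $U:=Z/R$ is uniform on $\mathbb B$ and independent of $R$, and $\mathbb ER^{-2}=1/d$. Using $1/s=\frac12\int_0^\infty e^{-ts/2}dt$, we obtain

$$\frac1d\,\mathbb E\frac1{1-U^\top MU}=\mathbb E\frac1{|Z'|^2+Z^\top\Theta Z}=\frac12\int_0^\infty\frac{dt}{(1+t)\sqrt{\det(I+t\Theta)}}. \tag{3.3}$$

The right side is finite and equals $\delta J(\Theta)/2$.

For the first equality, substitute $u=(y-c)/\rho(y)$. Given $|u|<1$, put

$$a:=1-u^\top Mu>0,\qquad b:=c^\top Mu,\qquad w:=c^\top Mc+\varepsilon>0.$$

For $s>0$, the equation $\rho(c+su)=s$ reads $as^2-2bs-w=0$. Its only positive root is $s=(b+\sqrt D)/a$, where $D:=b^2+aw$. So the substitution is a diffeomorphism from $\{|y-c|<\rho(y)\}$ onto the open unit ball. Its Jacobian is

$$\rho^{-d}\,(1-u^\top\nabla\rho)=\rho^{-d}\,\frac{as-b}{s}=\rho^{-d}\,\frac{\sqrt D}{s}.$$

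The first integral in (3.2) therefore equals $\int_{\mathbb B}a^{-1}(1+b/\sqrt D)\,du$. The function $1/a$ is even and integrable, and $b/\sqrt D$ is odd and bounded. So the second term integrates to zero. □

**Lemma 3** *If $\Theta$ has rank $l\ge1$ and trace $a$, then*

$$\frac{\Lambda(\delta)}{l}\le J(\Theta)\le\Lambda(\delta),\qquad \frac{a\delta}2\le\frac1{J(\Theta)}\le\Big(1+\frac a2\Big)\delta. \tag{3.4}$$

*Proof* Zero eigenvalues do not affect these quantities, so let $d=l$. We have $M\succeq\delta^{-2}I$, and $|U|$ is stochastically at least as large as a uniform variable on $[0,1]$. By (3.3),

$$J(\Theta)\ge\frac2{l\delta}\int_0^1\frac{ds}{1-s^2/\delta^2}=\frac{\Lambda(\delta)}l,$$

with equality for $l=1$.

Next, $\det(I+t\Theta)\ge1+ta\ge1+t(1-\delta^{-2})$. So $J(\Theta)$ is at most the value of $J$ at the scalar $1-\delta^{-2}$, which is $\Lambda(\delta)$.

The inequality $\det(I+t\Theta)\ge(1+t)^a$ gives $\delta J(\Theta)\le2/a$. Finally, Jensen's inequality applied to the middle term of (3.3) gives $\delta J(\Theta)\ge2/(2+a)$. □

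Define the *cell* of a point $c$ by

$$E(c):=\{y:|y-c|^2\le y^\top My\}=\{y:y^\top\Theta y-2c^\top y+|c|^2\le0\}.$$

Let $Y$ be a centered Gaussian vector with covariance $M^{-1}$, and define the measure

$$\nu_M(E):=\int_0^\infty\mathbb P(rY\in E)\,\frac{dr}r=\frac1{d\,|\mathbb B|\,\delta}\int_E\frac{dy}{(y^\top My)^{d/2}}.$$

The second expression follows by using polar coordinates for $M^{1/2}y$. By the first expression, $\nu_M$ and its images under invertible linear maps give mass $\log(r_1/r_0)$ to the annulus $r_0\le|y|\le r_1$. Lemma 2 with $\varepsilon=0$ gives

$$\nu_M(E(c))=\tfrac12J(\Theta)\qquad\text{for all }c\ne0, \tag{3.5}$$

while $E(0)=\ker\Theta$ is a null set.

If $\Theta\succ0$, the incidence relation is self-dual: $y\in E(c)$ if and only if $\Theta^{-1/2}c\in E(\Theta^{1/2}y)$. Hence the image $\nu^*_M$ of $\nu_M$ under $\Theta^{1/2}$ satisfies

$$\nu_M^*\{c:y\in E(c)\}=\tfrac12J(\Theta)\qquad\text{for all }y\ne0. \tag{3.6}$$

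### 3.2 Lower bounds

The next result concerns arbitrary data $Q\succ0$ and $B_j$, with $H:=Q-\sum_jB_j^\top B_j$ and $\Delta$ defined by (2.1).

**Proposition 1** *Suppose that $\Delta>1$ and that nonempty finite sets $\Gamma_j$ satisfy* (3.1). *Then*

$$\sum_j|\Gamma_j|\ge\frac{2\log(r_1/r_0)}{\Lambda(\Delta)}.$$

*For $p=1$ the denominator can be replaced by $J(\Theta_1)$, with $\Theta_1$ from Lemma* 1(b).

*Proof* First let $p=1$. Restrict (3.1) to $T_-$ and project $\Gamma_1$ orthogonally onto $B_1T_-$, which does not increase the distances. In that space, the cells of the projected points cover the image of the annulus. For $M=I-\Theta_1$, this image has $\nu_M$-mass $\log(r_1/r_0)$. Now apply (3.5).

For general $p$ we construct a Gaussian test direction from the dual of (2.1). Let $(\Theta_j)$ solve (2.1), put $M_j:=I-\Theta_j$, and consider the compact convex sets

$$\mathcal M_j:=\{M:0\prec M\preceq I_{d_j},\ \det M\ge\Delta^{-2}\}.$$

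No choice of $M'_j\in\mathcal M_j$ makes $Q-\sum_jB_j^\top M_j'B_j$ positive definite. Otherwise, moving all $M_j'$ slightly towards $I$ would give a value below $\Delta$ in (2.1). By separation, there is a nonzero $W\succeq0$ such that, with $W_j:=B_jWB_j^\top$,

$$\operatorname{tr}(QW)\le\sum_j\operatorname{tr}(M_j'W_j)\qquad\text{for all }M'_j\in\mathcal M_j.$$

By feasibility, equality holds at $M_j'=M_j$. In particular, $M_j$ minimizes $\operatorname{tr}(MW_j)$ over $\mathcal M_j$.

Let $h$ be a centered Gaussian vector with covariance $W$, and let $\mathcal I:=\{j:W_j\ne0\}$. This set is nonempty because $\operatorname{tr}(QW)>0$. The form $Q-\sum_jB_j^\top M_jB_j$ is positive semidefinite and has mean zero at $h$. Hence, almost surely,

$$h^\top Qh=\sum_{j\in\mathcal I}(B_jh)^\top M_jB_jh.$$

Let $E_j(c)$ denote the cells for $M_j$. Comparing with (3.1), we see that whenever $r_0\le r|h|\le r_1$, there are $j\in\mathcal I$ and $c\in\Gamma_j$ with $rB_jh\in E_j(c)$. Therefore

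$$\log\frac{r_1}{r_0}\le\sum_{j\in\mathcal I}\sum_{c\in\Gamma_j}\int_0^\infty\mathbb P\big(rB_jh\in E_j(c)\big)\frac{dr}r. \tag{3.7}$$

Fix $j\in\mathcal I$. Since $\Delta>1$, the set $\mathcal M_j$ satisfies the Slater condition. The optimality conditions for $M_j$ give $\zeta\ge0$ and $K\succeq0$ with

$$W_j+K=\zeta M_j^{-1},\qquad K\Theta_j=0,\qquad\zeta\,(\det M_j-\Delta^{-2})=0.$$

As $W_j\neq0$, we have $\zeta>0$, and so $\delta(\Theta_j)=\Delta$.

Split vectors as $y=(y',y'')$ along $\operatorname{range}\Theta_j\oplus\ker\Theta_j$. The matrix $W_j/\zeta$ is block diagonal. It equals $M_j^{-1}$ on the first summand and $R^2$ on the second, for some $0\preceq R\preceq I$. Thus $B_jh$ has the law of $\sqrt\zeta\,(Y',RY'')$, where $Y$ has covariance $M_j^{-1}$.

Since $|Rc''|\le|c''|$, the second description of the cells shows that

$$(y',Ry'')\in E_j(c)\quad\Longrightarrow\quad y\in E_j\big((c',Rc'')\big).$$

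The factor $\sqrt\zeta$ does not change an integral with respect to $dr/r$. By (3.5) and (3.4), each integral in (3.7) is therefore at most $\frac12J(\Theta_j)\le\frac12\Lambda(\Delta)$. □

### 3.3 Construction of coverings

For $0\preceq\Theta\prec I$ of rank $l$, put

$$\beta(\Theta):=\begin{cases}0,&l=0,\\ 1/J(\Theta),&l=1,\\ C\,l\log(2l)/J(\Theta),&l\ge2,\end{cases}$$

where $C\ge2$ is a sufficiently large absolute constant.

**Proposition 2** *For every $\beta'>\beta(\Theta)$ there is $\xi>0$ with the following property. For all small $r>0$ there is a set $\Gamma\ni0$ with $|\Gamma|\le2\beta'\log(1/r)$ and*

$$\operatorname{dist}(y,\Gamma)^2\le y^\top(I-\Theta-\xi I)y\qquad\text{for }r\le|y|\le1. \tag{3.8}$$

*Proof* In the first two steps we assume that $\Theta\succ0$ on $\mathbb R^l$. We obtain (3.8) with $\xi=0$, using at most $2\beta(\Theta)\log(1/r)+O(1)$ points. Write $a:=\operatorname{tr}\Theta$, $\delta:=\delta(\Theta)$ and $M:=I-\Theta$.

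*Step 1: $l=1$ or $a\le1/2$.* Use an orthonormal eigenbasis of $\Theta$. Given $y$, let $s:=|y_i|$ be the largest modulus of its coordinates, so that $y^\top\Theta y\le as^2$. Let $c$ be the point of norm $t$ on the $i$th axis that has the sign of $y_i$. Then $y\in E(c)$ provided that $as^2-2ts+t^2\le0$, that is,

$$1-\sqrt{1-a}\le t/s\le1+\sqrt{1-a}.$$

By Lemma 3, this interval has logarithmic length $J(a)$. So it suffices to place a geometric sequence of ratio $e^{J(a)}$ on each of the $2l$ half-axes. This takes

$$\frac{2l}{J(a)}\log\frac1r+O(1) \tag{3.9}$$

points. For $l=1$ this is the required bound. For $a\le1/2$ we use $J(\Theta)\le\sqrt2\,J(a)$, which follows from (2.2) and $\det(I+t\Theta)\ge1+ta$.

*Step 2: $l\ge2$ and $a>1/2$.* Put $\eta:=1/(2l)$, $M':=(1-\eta)^2M$ and $J':=J(I-M')$. We have $\delta(I-M')\le2\delta$ and $\operatorname{tr}(I-M')\le a+1$. By (3.4),

$$1/J'\le(3+a)\delta\le14/J(\Theta),\qquad\delta\le4/J(\Theta). \tag{3.10}$$

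The function $\rho(y):=(y^\top My)^{1/2}$ is 1-Lipschitz and at most $|y|$. Let $\Gamma_0$ be a Poisson process with intensity $s\nu^*_{M'}$ on the annulus $\eta r/2\le|c|\le4$, where $s$ is chosen below. Put

$$F:=\{y:\ r/2\le|y|\le2,\ \operatorname{dist}(y,\Gamma_0)>(1-\eta)\rho(y)\}.$$

If $r/2\le|y|\le2$, the ball of radius $(1-\eta)\rho(y)$ about $y$ lies in the annulus carrying $\Gamma_0$. So (3.6) gives $\mathbb P(y\in F)=e^{-sJ'/2}$, and

$$\mathbb E\,\nu_M(F)=e^{-sJ'/2}\log(4/r).$$

Call $y$ *bad* if $r\le|y|\le1$ and $\operatorname{dist}(y,\Gamma_0)>\rho(y)$. Let $D(y)$ be the ball of radius $\eta\rho(y)/2$ about $y$. If $y$ is bad, then $D(y)\subset F$, because $(1-\eta)(1+\eta/2)\le1-\eta/2$. Also

$$\nu_M(D(y))\ge\frac1{l\delta}\Big(\frac{\eta/2}{1+\eta/2}\Big)^l\ge\frac1{l\delta(6l)^l}.$$

Choose a maximal family of bad points $y_i$ with disjoint balls $D(y_i)$. It has at most $l\delta(6l)^l\nu_M(F)$ members. For any bad $y$, the ball $D(y)$ meets some $D(y_i)$. Then

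$$|y-y_i|\le\tfrac\eta2\big(2\rho(y)+|y-y_i|\big),$$

which implies $|y-y_i|\le\rho(y)$. Thus $\Gamma:=\Gamma_0\cup\{y_i\}$ satisfies (3.8) with $\xi=0$.

Take $s:=2\log\big(l(6l)^l\big)/J'$. The expectation of $|\Gamma_0|+l\delta(6l)^l\nu_M(F)$ is then $(s+\delta)\log(1/r)+O(1)$. By (3.10), some realization satisfies the required bound.

*Step 3: the margin $\xi$.* Now let $\Theta$ be a $d\times d$ matrix of any rank, and split $y=(y',y'')$ along its range and kernel. Fix small $\eta,\gamma>0$.

If $l\ge1$, apply Steps 1 and 2 to $\Theta+\eta I$ on the range of $\Theta$, with $\gamma r$ in place of $r$. For $r\le|y|\le1$ and $|y'|\ge\gamma|y|$, the resulting set $\Gamma'$ satisfies

$$\operatorname{dist}(y,\Gamma')^2\le y^\top(I-\Theta)y-\eta\gamma^2|y|^2.$$

Next apply Step 1 to the matrix $2\gamma^2I$ on $\mathbb R^d$. For $r\le|y|\le1$ and $|y'|<\gamma|y|$, the resulting set $\Gamma''$ satisfies

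$$\operatorname{dist}(y,\Gamma'')^2\le(1-2\gamma^2)|y|^2\le y^\top(I-\Theta)y-\gamma^2|y|^2.$$

Hence $\Gamma'\cup\Gamma''\cup\{0\}$ satisfies (3.8) with $\xi:=\eta\gamma^2$, where $\Gamma'$ is empty if $l=0$. The function $J$ is continuous, and $J(a)\to\infty$ as $a\downarrow0$. By (3.9), the bound on the number of points follows when $\eta$ and $\gamma$ are small enough. □

## 4 Proof of the main theorem

We first record the local reduction. By (A2) and the implicit function theorem, for $x$ near $x_0$ the function $g(x,\cdot,0)$ has a local maximizer $u_j(x)$ near $0$, of class $C^1$. The function $g_j(x):=g(x,u_j(x),0)$ is $C^2$. The reduced Lagrangian

$$\ell:=f+\sum_j\lambda_jg_j$$

satisfies $\ell(x_0)=\operatorname{val}(P)$ and $\nabla\ell(x_0)=0$, and the restriction of $\nabla^2\ell(x_0)$ to $T$ is $Q$.

Put $c_j(u):=\sqrt{\lambda_j}A_j^{1/2}u$ and $y_j(x):=c_j(u_j(x))$. Then

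$$y_j(x_0+z)=\tilde B_jz+o(|z|).$$

Near $(x_0,\omega_j)$ we have $g(x,u,v)\le g(x,u,0)$, and Taylor's formula in $u$ gives

$$\lambda_j\big[g_j(x)-g(x,u,0)\big]=\tfrac12(1+o(1))\,|c_j(u)-y_j(x)|^2 \tag{4.1}$$

as $(x,u)\to(x_0,0)$.

### 4.1 The lower bounds

Let $k\ge1$ and fix $\eta>0$. Choose $\eta'\in(0,1)$ with $\eta'\|B_j\|^2\le\eta$ for all $j$. Choose disjoint open coordinate neighborhoods $U_j$ of the $\omega_j$ such that, for $x$ near $x_0$, we have $g(x,u,v)\le g(x,u,0)$ on $U_j$ and the factor $1+o(1)$ in (4.1) is at least $1-\eta'$. All constraints with indices outside $\bigcup_jU_j$ hold in a fixed neighborhood of $x_0$.

Suppose that $\operatorname{val}(P^\sigma)\ge\operatorname{val}(P)-\varepsilon$, and put

$$\Gamma_j:=\{0\}\cup\{c_j(u):(u,v)\in\sigma\cap U_j\}.$$

For small $h\in T$ let $D_j:=\operatorname{dist}(B_jh,\Gamma_j)^2\le|B_jh|^2$. All estimates below are uniform in $\sigma$.

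Let $\pi$ be the orthogonal projection onto $T$. By (A3), the map $x\mapsto(\pi(x-x_0),g_1(x),\dots,g_p(x))$ is a local diffeomorphism, and it sends $x_0+h$ to $(h,O(|h|^2))$. So there is a point $x=x_0+h+O(|h|^2)$ with

$$\lambda_jg_j(x)=\tfrac12D_j-\eta|h|^2,\qquad j=1,\dots,p.$$

The distance function is 1-Lipschitz, so $\operatorname{dist}(y_j(x),\Gamma_j)^2=D_j+o(|h|^2)$. For $\omega\in\sigma\cap U_j$, (4.1) gives

$$\lambda_jg(x,\omega)\le\tfrac12\eta'D_j-\eta|h|^2+o(|h|^2)\le0.$$

Thus $x$ is feasible for $(P^\sigma)$ when $|h|\le r_1$, where $r_1>0$ depends on $\eta$ but not on $\sigma$ or $\varepsilon$. Writing $f=\ell-\sum_j\lambda_jg_j$, we obtain

$$-\varepsilon\le f(x)-\operatorname{val}(P)=\tfrac12h^\top Qh-\tfrac12\sum_jD_j+p\eta|h|^2+o(|h|^2).$$

After decreasing $r_1$, it follows that

$$\sum_jD_j\le h^\top Qh+(2p+3)\eta|h|^2\qquad\text{for }\sqrt{\varepsilon/\eta}\le|h|\le r_1.$$

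So (3.1) holds with $r_0=\sqrt{\varepsilon/\eta}$ and with $Q$ replaced by $(1+\eta_1)Q$, where $\eta_1:=(2p+3)\eta/\lambda_{\min}(Q)$.

Let $\Delta_\eta\le\Delta$ be the value of (2.1) for these modified data. As $\eta\downarrow0$, limit points of the corresponding solutions are feasible for the original problem (2.1). Hence $\Delta_\eta\to\Delta>1$. Since $\sum_j|\Gamma_j|\le|\sigma|+p$, Proposition 1 gives $\kappa_*\ge1/\Lambda(\Delta_\eta)$. Letting $\eta\downarrow0$ proves the lower bound in (2.3).

For $p=1$ and small $\eta$, the positive roots for the modified data are $1-(1+\eta_1)(1-\theta_i)$. They tend to the $\theta_i$, so the second assertion of Proposition 1 gives the lower bound in (2.4).

### 4.2 The upper bounds

We show that

$$\kappa^*\le\sum_j\beta(\Theta_j) \tag{4.2}$$

for every family $(\Theta_j)$ feasible in (2.1). Fix $\beta_j'>\beta(\Theta_j)$. Take sets $\Gamma_j$ from Proposition 2, with a common $r$ and a common $\xi>0$ so small that $\Theta_j+\xi I\prec I$.

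The form

$$H_\xi:=H+\sum_jB_j^\top\Theta_jB_j+\xi S$$

is positive definite on $T$. Indeed, it dominates $\xi S$, and it coincides with $Q$ on $\ker S$.

Let $\sigma_r$ consist of the indices $(u,0)$, in fixed coordinate neighborhoods of the $\omega_j$, for which $c_j(u)\in\Gamma_j$. Let $x=x_0+z$ be feasible for $(P^{\sigma_r})$, with $z$ small. All estimates below are uniform in $r$.

A point of $\Gamma_j$ nearest to $y_j(x)$ has norm at most $2|y_j(x)|$, so it corresponds to an index in $\sigma_r$. We apply (4.1) at this index. We bound the distance by (3.8) if $|y_j(x)|\ge r$, and by $r$ otherwise. This gives

$$\lambda_jg_j(x)\le b_j:=\tfrac12(\tilde B_jz)^\top(I-\Theta_j-\xi I)\tilde B_jz+e(z)+r^2,$$

where $0\le e(z)=o(|z|^2)$. Put $s:=\sum_j(b_j-\lambda_jg_j(x))\ge0$. Then

$$f(x)-\operatorname{val}(P)=q(z)+s-pr^2+o(|z|^2), \tag{4.3}$$

where $q$ is a fixed quadratic form on $\mathbb R^n$ whose restriction to $T$ is $\frac12H_\xi$.

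Let $z^\perp:=z-\pi z$. There are positive constants $K_i$ such that $q(z)\ge K_1|z|^2-K_2|z^\perp|^2$ and, by (A3),

$$|z^\perp|\le K_3\Big(\sum_j|g_j(x)|+|z|^2\Big)\le K_4(s+|z|^2+r^2).$$

Insert these estimates into (4.3), using $|z^\perp|^2\le|z|\,|z^\perp|$. We find an open neighborhood $U$ of $x_0$, independent of $r$, such that

$$f(x)\ge\operatorname{val}(P)-(p+1)r^2$$

for all $x\in U$ that are feasible for $(P^{\sigma_r})$.

By (A1), every point of the compact set $\{x\in X\setminus U:f(x)\le\operatorname{val}(P)\}$ violates some constraint. So one finite set $\sigma_0$ excludes all of these points. Taking $\sigma:=\sigma_0\cup\sigma_r$ with $r^2=\varepsilon/(p+1)$, we get

$$N(\varepsilon)\le\sum_j\beta'_j\log(1/\varepsilon)+O(1).$$

This proves (4.2).

If $k=0$, take all $\Theta_j=0$. If $k\ge1$, take the solution from Lemma 1(a). Since $\Lambda$ is decreasing, (3.4) gives $\beta(\Theta_j)\le Ck^2\log(2k)/\Lambda(\Delta)$, and assertion (a) follows. The solution from Lemma 1(b) gives (b). For $p=k=1$ that solution has $\beta(\Theta_1)=1/J(\Theta_1)=1/\Lambda(\Delta)$, which gives (c). □

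*Remark 1* Uniqueness of $x_0$ was used only to choose $\sigma_0$. Suppose that $(P)$ has finitely many optimal solutions, each satisfying the remaining conditions. Then the lower bound for each solution holds, and so does the sum of the upper bounds.

## 5 Examples

*Example 1* Consider Example 1 of [12],

$$\operatorname{Min}\ -x_1^2-\tfrac14x_2^2\ \text{ subject to }\ x_1\cos u+x_2\sin u\le1,\quad u\in\mathbb R/2\pi\mathbb Z.$$

Take $X:=[0,2]\times[-1,1]$, so that $x_0=(1,0)$ is the only solution. Here $\lambda_1=2$, $H=-1/2$ and $S=2$. Thus $\theta_1=1/4$ and $\Delta=2/\sqrt3$. It is shown in [12] that no augmented Lagrange multiplier exists. Theorem 1(c) gives the exact rate at which the duality gap can be closed:

$$\lim_{m\to\infty}\gamma_m^{1/m}=7-4\sqrt3\approx0.0718.$$

The next example shows that the exponential cost already appears at moderate accuracy.

*Example 2* Let $\Omega$ be the unit ball $\mathbb B$ of $\mathbb R^k$, let $X:=\mathbb B\times[-4,4]$, and let $0<\mu<1$. Consider

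$$\operatorname*{Min}_{(y,z)\in X}\ z\ \text{ subject to }\ \mu|y|^2-|y-\omega|^2\le z,\quad\omega\in\Omega. \tag{5.1}$$

The reduced problem is the minimization of $\mu|y|^2$. We have $H=-2(1-\mu)I$, $S=2I$ and $\Delta=\mu^{-k/2}$. For $\varepsilon<4$, a set $\sigma$ leaves a gap of at most $\varepsilon$ exactly when

$$\operatorname{dist}(y,\sigma)^2\le\mu|y|^2+\varepsilon\qquad\text{for all }y\in\mathbb B. \tag{5.2}$$

Take $\mu=1/4$ and $\varepsilon<1/(4k)$. By (5.2) and Lemma 2,

$$\tfrac43|\mathbb B|\,|\sigma|\ge\int_{\mathbb B}\frac{dy}{(|y|^2/4+\varepsilon)^{k/2}}\ge2^ke^{-1/2}\int_{4k\varepsilon\le|y|^2\le1}\frac{dy}{|y|^k}.$$

Consequently

$$N(\varepsilon)\ge\tfrac15\,k\,2^k\log\frac1{4k\varepsilon}.$$

The number of negative directions alone does not cause this growth. If $\mu|y|^2$ in (5.1) is replaced by $\sum_i(1-(i+1)^{-2})y_i^2$, then $H$ is still negative definite. But now $\Delta<\sqrt2$ and $\operatorname{tr}\Theta<1$, so (2.4) and (3.4) give $\kappa^*=O(k\log 2k)$.

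The formulation matters as well. For $\mu=1/4$, the same reduced problem arises from minimizing $\sum_iz_i$ subject to

$$y_i^2/4-(y_i-\omega)^2\le z_i,\qquad i=1,\dots,k,\quad\omega\in[-1,1].$$

This formulation has $p=k$ active indices, and its determinant is $2$ instead of $2^k$.

The last example shows that the factors in Theorem 1 are close to best possible.

*Example 3* Let $\vartheta_k$ be the least density of a covering of $\mathbb R^k$ by equal balls. Coxeter, Few and Rogers [5] proved that $\vartheta_k\ge c\,k$ for an absolute constant $c>0$. A covering of a cube $D$ by balls of radius $s$ extends periodically to $\mathbb R^k$, so it uses at least $\vartheta_k|D|/(|\mathbb B|s^k)$ balls.

Consider (5.1) with $k$ fixed. Take finitely many disjoint closed cubes in $\{1/2<|y|<1\}$. Include their images under $y\mapsto2^{-i}y$ for all $i\ge0$ with $4^{-i}\ge\varepsilon\log(1/\varepsilon)$. If $\mu$ and then $\varepsilon$ are small enough, no point of $\sigma$ serves two of these cubes in (5.2). Each cube $D$ requires at least

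$$\frac{\vartheta_k|D|}{|\mathbb B|\,\big(\mu\max_D|y|^2+\varepsilon\big)^{k/2}}$$

points. There are $(1+o(1))\log(1/\varepsilon)/(2\log2)$ values of $i$. The initial cubes can be chosen so that $\sum_D|D|/\max_D|y|^k$ is arbitrarily close to $k|\mathbb B|\log2$. Therefore

$$\kappa_*\ge(1-o(1))\,\vartheta_k\,k\Delta/2\qquad\text{as }\mu\downarrow0.$$

On the other hand, $1/J(\Theta)\sim k\Delta/2$ by (3.2), and $1/\Lambda(\Delta)\sim\Delta/2$. So the factor $k\log2k$ in (2.4) cannot be replaced by $o(k)$. Likewise, for $p=1$ the factor $k^2\log2k$ in (2.3) cannot be replaced by $o(k^2)$.

## References

1. Blankenship, J.W., Falk, J.E.: Infinitely constrained optimization problems. J. Optim. Theory Appl. **19**, 261–281 (1976)
2. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
3. Burachik, R.S., Yang, X.Q., Zhou, Y.Y.: Existence of augmented Lagrange multipliers for semi-infinite programming problems. J. Optim. Theory Appl. **173**, 471–503 (2017)
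4. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley, Hoboken (2006)
5. Coxeter, H.S.M., Few, L., Rogers, C.A.: Covering space with equal spheres. Mathematika **6**, 147–157 (1959)
6. Elia, N., Mitter, S.K.: Stabilization of linear systems with limited information. IEEE Trans. Autom. Control **46**, 1384–1400 (2001)
7. Hettich, R., Kortanek, K.O.: Semi-infinite programming: theory, methods, and applications. SIAM Rev. **35**, 380–429 (1993)
8. Kawasaki, H.: An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. Math. Program. **41**, 73–96 (1988)
9. Nair, G.N., Evans, R.J.: Stabilizability of stochastic linear systems with finite feedback data rates. SIAM J. Control Optim. **43**, 413–436 (2004)
10. Rockafellar, R.T.: Augmented Lagrange multiplier functions and duality in nonconvex programming. SIAM J. Control **12**, 268–285 (1974)
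11. Rogers, C.A.: A note on coverings. Mathematika **4**, 1–6 (1957)
12. Rückmann, J.-J., Shapiro, A.: Augmented Lagrangians in semi-infinite programming. Math. Program., Ser. B **116**, 499–512 (2009)
13. Seidel, T., Küfer, K.-H.: An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence. arXiv:1910.13798 (2019)
14. Shapiro, A.: Semi-infinite programming, duality, discretization and optimality conditions. Optimization **58**, 133–161 (2009)
15. Still, G.: Discretization in semi-infinite programming: the rate of convergence. Math. Program. **91**, 53–69 (2001)
16. Turan, E.M., Jäschke, J., Kannan, R.: Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219 (2023)
17. Vandenberghe, L., Boyd, S., Wu, S.-P.: Determinant maximization with linear matrix inequality constraints. SIAM J. Matrix Anal. Appl. **19**, 499–533 (1998)
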